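# Random Features Hopfield Networks quantize their hidden manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hopfield network that stores examples built from $D$ random binary features has been found to develop attractors at unseen mixtures of $L$ features with coefficients $\pm1$. These mixtures are very special points of the hidden manifold. We ask how far a generic point, a test example with $L$ Gaussian coefficients, lies from the nearest fixed point. We take $N$ neurons, $L$ large, $D/N$ small, and at least $\alpha_0N$ training examples with dense Gaussian coefficients, where $\alpha_0$ is an absolute constant. We prove that, with high probability, the normalized Hamming distance is of order $\min\{1,L^{-1/2}+\sqrt{LD/N}\}$, with matching upper and lower bounds. The upper bound is attained by rounding the rescaled coefficients to integers with an odd sum. For $L=D$ the distance vanishes exactly when $D=o(\sqrt N)$, and its smallest order is $N^{-1/6}$. With Gaussian features and $N\le D^3$, the distance instead stays bounded away from zero.

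---

The Hopfield model [1] turns a list of binary patterns into fixed points of a dynamics that lowers an energy. When the patterns come from a hidden manifold [2], other fixed points appear. Negri et al. [3] found that the features generating the data become attractors. Kalaj et al. [4] then showed, through simulations and a replica calculation, that unseen mixtures of features with coefficients $\pm1$ do too, and they called this a generalization phase.

The hidden manifold, however, is parametrized by real coefficients. If the network has learned it, a typical example should have a fixed point nearby. In this work we ask whether this is so, and we determine the order of the distance.

Earlier results on mixtures concern special coefficients. Amit, Gutfreund and Sompolinsky [5] found the stable symmetric mixtures of an odd number of patterns. The most extensive rigorous construction we know is Gayrard's [6], which treats a fixed number of patterns with explicit block-constant coefficients. The corresponding Boolean functions are studied in [7]. Mézard [8] analysed linearly structured patterns with the cavity method, and Battista and Monasson [9] studied the resolution of low-dimensional attractors stored with optimized couplings. We know of no earlier estimate of the distance considered here.

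***The model.*** Let $F\in\{\pm1\}^{N\times D}$ have independent uniform entries. The $P=\alpha N$ training examples and the couplings are
$$\xi_\nu=\operatorname{sign}(Fc_\nu),\qquad J_{ij}=\frac1N\sum_{\nu=1}^P\xi_{\nu i}\xi_{\nu j}\ \ (i\ne j),\qquad J_{ii}=0 .$$
The $c_\nu$ are independent standard Gaussian vectors in $\mathbb R^D$, as in the replica calculations of [3,4]. We write $\alpha_D=D/N$.

A state $s\in\{\pm1\}^N$ is a *fixed point* if $s_i(Js)_i\ge0$ for all $i$. The dynamics flips neurons that violate this condition, one at a time and in any order. Each flip increases $s^\top Js$, so every run ends at a fixed point.

The test example is $\xi^{\rm test}=\operatorname{sign}(Fc)$. The vector $c$ is independent of the network. It has independent standard Gaussian entries on $L\le D$ given coordinates and vanishes elsewhere. With $d$ the fraction of differing neurons, the *resolution* is
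$$\rho=\min\{d(s,\xi^{\rm test}) : s\text{ is a fixed point}\}.$$
Thus $1-2\rho$ is the largest test magnetization of any fixed point.

***Resolution of the generalization phase.*** "With high probability" (w.h.p.) means with probability tending to one along every sequence of parameters with $L\to\infty$ and $\alpha_D\to0$. No relation between the two rates is assumed. The probability is therefore close to one as soon as $L$ is large and $\alpha_D$ is small, including when both stay fixed as $N\to\infty$.

**Theorem 1.** *There are absolute constants $\alpha_0$ and $C_*>1$ such that, for $\alpha\ge\alpha_0$, w.h.p.*
$$\frac{\rho_*}{C_*}\le\rho\le C_*\rho_*,\qquad \rho_*=\min\Big\{1,\ \frac1{\sqrt L}+\sqrt{L\alpha_D}\Big\}.$$
*Suppose also that $\rho_*\le1/C_*$. Then w.h.p., rounding a suitable multiple of $c$ gives an integer vector $z$ with odd sum and the following property. Every run of the dynamics from $\operatorname{sign}(Fz)$ ends within distance $C_*\rho_*/\sqrt L$ of its starting point, and within distance $C_*\rho_*$ of $\xi^{\rm test}$.*

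For dense test examples, $L=D$, this reads
$$\rho\asymp\min\Big\{1,\ \frac1{\sqrt D}+\frac D{\sqrt N}\Big\}.$$
Within the range of the theorem, $\rho\to0$ in probability if and only if $D=o(\sqrt N)$. The scale $\sqrt N$, observed in [4] for coefficients $\pm1$, is therefore the threshold for covering most of the manifold. The resolution is not monotone in $D$: its best order is $N^{-1/6}$, reached at $D\asymp N^{1/3}$. At fixed small $\alpha_D$, the best order is $\alpha_D^{1/4}$, reached at $L\asymp\alpha_D^{-1/2}$.

For dense combinations one might expect the distribution of the features to be irrelevant. The next result shows that it matters.

**Theorem 2.** *Let the entries of $F$ be standard Gaussian instead. There are absolute constants $\alpha_0,C_*$ such that, if $D\to\infty$, $\alpha_D\to0$, $N\le D^3$ and $\alpha\ge\alpha_0$, then $\rho\ge1/C_*$ with probability tending to one. This holds for every $1\le L\le D$.*

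For $L=D$ and $D^2\ll N\le D^3$, binary features thus give $\rho\to0$ and Gaussian features do not.

***Drift, noise and pinning.*** This paragraph is a heuristic guide, and the proofs are in the appendices. Up to a scalar and a small error, the local field is $F\mu(s)$, where $\mu(s)=F^\top s/N$ is the vector of feature magnetizations. A fixed point is therefore close to $\operatorname{sign}(Fw)$ for a unit vector $w$ parallel to $\mu(\operatorname{sign}(Fw))$.

For a generic $w$,
$$\mu(\operatorname{sign}(Fw))\approx\lambda w+\lambda'w^3+g,$$
where $\lambda,\lambda'$ are scalars and the cube is taken entrywise. The cubic term is a drift of size $1/L$. The vector $g$ is a finite-size noise of size $\sqrt{\alpha_D}$. They are nearly orthogonal, so they cannot cancel.

A third force is needed, and it is arithmetic. If $w=hz$ with $z$ an integer vector of odd sum, then $|(Fw)_i|\ge h$ for every $i$. This gap resists forces up to order $h$. Pinning therefore requires $h\gtrsim1/L+\sqrt{\alpha_D}$. Rounding $L$ coefficients to spacing $h$ moves $w$ by about $h\sqrt L$, which gives $\rho_*$.

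***Rigorous analysis.*** Appendix A analyses the average over the features by Fourier methods. Appendix B controls finite-size fluctuations, and Appendix C the nonlinear part of the couplings. Euclidean error bounds do not suffice there, because the error must also be shown not to concentrate on the few neurons with small fields. Appendix D builds an energy barrier around the rounded example. Appendix E excludes every closer fixed point, without assuming anything about its form.

Several ideas are borrowed. Energy barriers were used for stored patterns by Newman [10]. Our regularity condition is in the spirit of the least common denominator of Rudelson and Vershynin [11]. Klartag and Sodin [12] showed that generic coefficients improve the Berry–Esseen rate to $1/L$. Rounding the weights of a threshold function appears in [13], and the splitting of a random-features kernel into low and high degrees in [14]. For two Gaussian patterns, the lifting of the rotational degeneracy by finite-size fluctuations was studied in [15].

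***Discussion.*** With binary features and small $\rho_*$, the network represents most of the hidden manifold by a grid of attractors. Its other fixed points improve on this grid by at most a constant factor. The signal-to-noise estimate of [4] compares a noise $\sqrt{L\alpha_D}$ with a signal of order one. In our picture, that signal is the distance of an odd integer from zero.

The theorems locate fixed points. We prove convergence of the dynamics from the rounded example, but not from $\xi^{\rm test}$ itself. A run from $\xi^{\rm test}$ may miss the nearby wells, in which case its retrieval would be transient in the sense of [16]. We also do not treat small $\alpha$ or sparse training coefficients, and we do not determine the constants.

## Appendix A: Average over the features

Throughout the appendices,
$$\eta=\sqrt{\alpha_D},\qquad\varepsilon=\eta+1/L,\qquad\Lambda=\log(1/\varepsilon),\qquad\kappa=\sqrt{2/\pi},$$
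so that $\varepsilon\to0$ and $\rho_*=\min(1,\varepsilon\sqrt L)$. Inequalities are claimed for $\varepsilon$ small enough. The letter $C$ denotes absolute constants, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ the operator norm. A vector is $O(a)$ if its Euclidean norm is at most $Ca$. Powers of vectors are entrywise, and $\operatorname{sign}0=0$.

Let $x_1,\dots,x_N$ be the rows of $F$ and let $x$ be an independent copy of a row. Write $\langle f\rangle=\mathbb E_xf(x)$ and $\langle f\rangle_N=\frac1N\sum_if(x_i)$. Set
$$\hat c=c/|c|,\qquad\xi(w)=\operatorname{sign}(Fw),\qquad\chi(w)=\langle x\operatorname{sign}(w\cdot x)\rangle .$$

### 1. Regular vectors

Let $Q_w(t)=\sum_k\sin^2(tw_k)$. We call a unit vector $w$ *regular at scale $h$* if $h\ge\varepsilon^{5/4}$ and
$$Q_w(t)\ge\tfrac1{100}\min(t^2,L)\qquad\text{for }0\le t\le1/h.\tag{A1}$$
It is then regular at all larger scales. Since $1/h\le L^{5/4}$, the integral of $(1+t^4)e^{-Q_w(t)/5}$ over $[0,1/h]$ is at most $C$. The triangle inequality gives
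$$\sqrt{Q_w(t)}\ge\sqrt{Q_{\hat c}(t)}-t|w-\hat c|.\tag{A2}$$

**Lemma 1.** *W.h.p. the following hold.*

(i) $\|\hat c\|_\infty^2\le3L^{-1}\log L$, $\ |\hat c^3|\le4/L$, *and* $\operatorname{dist}(\hat c^3,\mathbb R\hat c)\ge2/L$.

(ii) $\sqrt{Q_{\hat c}(t)}\ge t/4$ *for* $0\le t\le\sqrt L$, *and* $\sqrt{Q_{\hat c}(t)}\ge0.6\sqrt L$ *for* $\sqrt L\le t\le L^2$.

*In particular, $\hat c$ is regular at every scale $h\ge\varepsilon^{5/4}$.*

*Proof.* By the law of large numbers, $|c|^2/L\to1$, $L\sum\hat c_k^4\to3$ and $L^2\sum\hat c_k^6\to15$. Together with the Gaussian tail bound, this gives (i).

For $t\le\sqrt L$, use $|\sin a|\ge2|a|/\pi$ on the coordinates with $|c_k|\le1$. The claim follows because $\frac4{\pi^2}\mathbb E[c_k^2;|c_k|\le1]>\frac1{16}$.

Next, $L^{-1}\sum_k\sin^2(\theta c_k)$ has mean $\frac12(1-e^{-2\theta^2})$ and is w.h.p. 1-Lipschitz in $\theta$. Hoeffding's inequality on a grid of mesh $1/L$ shows that it is within $o(1)$ of its mean, uniformly on $[0,L^2]$. Take $\theta=t/|c|$ and note that $\frac12(1-e^{-2})>0.36$. ∎

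**Lemma 2.** *If $w$ is regular at scale $h$ and $|v|\le1$, then*
$$\big\langle e^{|v\cdot x|}(1+|w\cdot x|/h)^{-3}\big\rangle\le Ch .$$

*Proof.* For $|a|\le1$ we have $|\cosh(a+ib)|^2=\cosh^2a-\sin^2b\le e^{a^2-\frac25\sin^2b}$. Hence
$$|\langle e^{\pm v\cdot x+itw\cdot x}\rangle|\le e^{1/2-Q_w(t)/5}.$$
Esseen's inequality [17] says that a finite positive measure $m$ gives mass at most $Ch\int_0^{1/h}|\hat m(t)|\,dt$ to any interval of length $h$. Apply it to the law of $w\cdot x$ weighted by $e^{\pm v\cdot x}$, and sum over consecutive intervals. ∎

### 2. Drift of the feature magnetizations

**Lemma 3.** *If $w$ is regular at scale $h$, then*
$$\chi(w)=\lambda w+\lambda'w^3+e+O(h),\qquad|e_k|\le C|w_k|^5,$$
*with $|\lambda|,|\lambda'|\le C$. If $\|w\|_\infty+h\to0$, then $\lambda\to\kappa$ and $\lambda'\to\kappa/3$.*

*Suppose in addition that $w=hz$, where $z\in\mathbb Z^D$ has odd sum, and that (A1) holds up to $t=\pi/(2h)$. Then the same statement holds without the term $O(h)$.*

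*Proof.* Let $\phi$ be a function with $|\phi|\le2$ that vanishes beyond the range on which (A1) is assumed. Put
$$S(y)=\frac2\pi\int_0^\infty\phi(t)\frac{\sin ty}t\,dt .$$
We use three facts:

- $\langle x_k\sin(tw\cdot x)\rangle=\sin(tw_k)\prod_{l\ne k}\cos(tw_l)$;
- this product of cosines has modulus at most $e^{(1-Q_w(t))/2}$;
- $\sin a=(a+a^3/3)\cos a+O(|a|^5)$ for all real $a$.

They give $\langle xS(w\cdot x)\rangle=\lambda w+\lambda'w^3+e$, where
$$\lambda=\frac2\pi\int_0^\infty\phi(t)\prod_l\cos(tw_l)\,dt,\qquad\lambda'=\frac2{3\pi}\int_0^\infty t^2\phi(t)\prod_l\cos(tw_l)\,dt .$$

In general, take $\phi(t)=\phi_0(ht)$, where $\phi_0$ is a smooth even bump supported on $[-1,1]$ with maximum $\phi_0(0)=1$. Then $S(y)=S_0(y/h)$, where $S_0$ is odd, tends to 1 at $+\infty$, and has a Schwartz derivative. Therefore $|S(y)-\operatorname{sign}y|\le C(1+|y|/h)^{-3}$. By Lemma 2, replacing $S$ by the sign costs $O(h)$.

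In the integer case, take $\phi(t)=ht/\sin(ht)$ on $[0,\pi/(2h)]$. The number $n=z\cdot x$ is odd, so
$$S(hn)=\frac2\pi\int_0^{\pi/2}\frac{\sin n\theta}{\sin\theta}\,d\theta=\operatorname{sign}n,$$
and there is no error.

In both cases, if $\|w\|_\infty+h\to0$, then $\phi(t)\prod_l\cos(tw_l)\to e^{-t^2/2}$ pointwise. The tails of the integrals are controlled by (A1), which gives the two limits. ∎

## Appendix B: Finite-size fluctuations

### 1. Uniform sample estimates

**Lemma 4.** *Let $y_1,\dots,y_n$, with $n\ge N$, be independent and uniform on $\{\pm1\}^D$, or on the sphere of radius $\sqrt D$. W.h.p. $\|\frac1n\sum y_jy_j^\top-\mathrm{Id}\|\le C\sqrt{D/n}$, and for all $|v|\le1$,*
$$\frac1n\sum_j(|v\cdot y_j|-\Lambda)_+^2\le C\varepsilon^2\Lambda,\qquad\frac1n\sum_j\min(|v\cdot y_j|,\Lambda)^4\le C.$$

*Proof.* The first claim is the standard covariance estimate for isotropic subgaussian vectors [18].

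Fix $v$. The tail bound $\mathbb P(|v\cdot y_j|>a)\le2e^{-a^2/2}$ gives $\mathbb E\exp\big(\frac14(|v\cdot y_j|-\Lambda)_+^2\big)\le1+\varepsilon^2$. Recall that $D/n\le\varepsilon^2$. By the Chernoff and Hoeffding bounds respectively, each displayed inequality fails with probability at most $e^{-3D\Lambda}$.

Take a union bound over an $\varepsilon$-net of the unit ball, of size at most $(3/\varepsilon)^D$. The estimates extend to all $v$, because the square root of the first average is 2-Lipschitz in $v$ and the second average is $8\Lambda^3$-Lipschitz. ∎

In particular $\|F\|\le2\sqrt N$ w.h.p. Since $(a-2\Lambda)_+\le(a-\Lambda)_+^2/\Lambda$, we also have, for all $|v|\le1$,
$$\langle(|v\cdot x|-2\Lambda)_+\rangle_N+\langle(|v\cdot x|-2\Lambda)_+\rangle\le C\varepsilon^2.\tag{B1}$$

Let $\mathcal G$ be the class of Boolean combinations of at most ten half-spaces of $\mathbb R^D$. Its VC dimension is at most $CD$.

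**Lemma 5.** *W.h.p. the following holds for every function $f$ such that $|f|\le2+2|v\cdot x|$ for some $|v|\le1$, and $\{\pm f>a\}\in\mathcal G$ for all $a>0$:*
$$\langle|f|\rangle_N\le C\langle|f|\rangle+C\varepsilon^{4/3},\qquad|\langle f\rangle_N-\langle f\rangle|\le C\eta\,\langle1_{f\ne0}\rangle^{1/4}+C\varepsilon^{4/3}.$$

*Proof.* We use the following theorem [19]. Consider a class of sets of VC dimension $k$, let $p\le\frac12$ and $\theta<1$, and suppose $N\ge C\theta^{-2}p^{-1}(k\log\frac1p+\log\frac1q)$. Then, with probability at least $1-q$, every set $G$ of the class satisfies $|\langle1_G\rangle_N-\langle1_G\rangle|\le\theta\max(\langle1_G\rangle,p)$.

Apply it for all dyadic $p\in[\varepsilon^{3/2},\frac12]$, with $q=p^D$ and $\theta=C\eta\sqrt{p^{-1}\log(1/p)}$. Put $p_G=\max(\langle1_G\rangle,\varepsilon^{3/2})$. We obtain, w.h.p. for all $G\in\mathcal G$,
$$|\langle1_G\rangle_N-\langle1_G\rangle|\le C\eta\,p_G^{2/5}\le Cp_G .$$
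Integrate this over the sets $\{\pm f>a\}$ for $a\le4\Lambda+2$, and use (B1) for the higher levels. For the second claim, use also
$$\langle1_{|f|>a}\rangle^{2/5}\le\langle1_{f\ne0}\rangle^{1/4}\langle1_{|f|>a}\rangle^{3/20},$$
whose last factor has bounded integral in $a$. ∎

### 2. Sets of flipped neurons

For a unit vector $w$ and a set $I$ of neurons, define
$$\delta=\frac{|I|}N,\qquad B=\frac1N\sum_{i\in I}|w\cdot x_i|,\qquad\Gamma=\sup_{|v|\le1}\frac1N\sum_{i\in I}|v\cdot x_i| .$$
The quantity $B$ measures the cost of flipping $I$ against the field $Fw$. If two vectors in $[-1,1]^N$ agree outside $I$, their feature magnetizations differ by at most $2\Gamma$.

**Lemma 6.** *Fix $M\ge0$. W.h.p., for all $h$, all $w$ regular at scale $h$, all $I$ and all $|v|\le1$,*
$$\delta\le Ch+B/h,\qquad\Gamma\le M\delta+B/h+Che^{-M},\tag{B2}$$
$$\langle1_{|w\cdot x|\le h|v\cdot x|}\rangle+\langle1_{|w\cdot x|\le h|v\cdot x|}\rangle_N\le Ch .\tag{B3}$$

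*Proof.* Write $a=|v\cdot x|$ and $b=|w\cdot x|/h$. We have $(a-M-b)_+\le e^{a-M-b}$ and $1_{b\le a}\le e^{a-b}$. By Lemma 2, the functions
$$(1+b)^{-3},\qquad(a-M-b)_+,\qquad1_{b\le a}$$
have means at most $Ch$, $Che^{-M}$ and $Ch$. Since $\varepsilon^{4/3}=o(h)$, Lemma 5 gives the same bounds for their empirical means. This proves (B3). For (B2), sum over $I$ the inequalities $1\le b+8(1+b)^{-3}$ and $a\le M+b+(a-M-b)_+$. ∎

### 3. Noise at a single point

**Lemma 7.** *Let $w$ depend only on $c$, with $w\cdot x\ne0$ almost surely, and put $g=\mu(\xi(w))-\chi(w)$. W.h.p. $|g|=(1+o(1))\eta$. Moreover, w.h.p. the projection of $g$ on $\operatorname{span}(\hat c,\hat c^3)$, and its restriction to every set of at most $\sqrt L$ coordinates, have norm $o(\eta)$.*

*Proof.* Given $c$, the vector $g$ is an average of $N$ independent centered vectors. They have covariance $\mathrm{Id}-\chi\chi^\top$, where $|\chi|\le1$, and coordinates with bounded fourth moments. Expanding the moments gives
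$$\mathbb E|g|^2=\frac{D-|\chi|^2}N,\qquad\operatorname{Var}|g|^2\le C\Big(\frac D{N^2}+\frac{D^2}{N^3}\Big),\qquad\mathbb E\|g\|_4^4\le\frac{CD}{N^2}.$$
The first claim follows by Chebyshev's inequality. The projection on a fixed plane has second moment at most $2/N=o(\eta^2)$. The restriction to a set $V$ has norm at most $|V|^{1/4}\|g\|_4$, and $L^{1/8}D^{1/4}N^{-1/2}=o(\eta)$. ∎

## Appendix C: The local field

Rescale each $c_\nu$ to have norm $\sqrt D$, which changes no example. Put
$$\kappa_D=\mathbb E|c_{\nu1}|,\qquad A=\frac D{\kappa_D^2P}\,J,\qquad u(s)=As-F\mu(s).$$
Stirling's formula gives $\kappa_D^2=\frac2\pi\big(1+\frac1{2D}+O(D^{-2})\big)$.

**Proposition 8.** *Fix $\alpha_0\ge2$ and let $\alpha\ge\alpha_0$. W.h.p., for all $s\in[-1,1]^N$, all $h$, all $w$ regular at scale $h$, and all $I$,*
$$\frac1N\sum_{i\in I}|u_i(s)|\le\frac{C\varepsilon}{\sqrt{\alpha_0}}\Big(h+\frac Bh\Big).$$

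The proof occupies the three subsections below.

### 1. Norm of the nonlinear part

Let $R$ be the $N\times P$ matrix with columns $R_\nu=\xi_\nu-\kappa_DFc_\nu/\sqrt D$. Given $F$, these columns are independent and centered, and rotational symmetry gives $\mathbb E R_\nu c_\nu^\top=0$. Their covariance is
$$K_{ij}=k(x_i\cdot x_j/D),\qquad k(t)=\tfrac2\pi\arcsin t-\kappa_D^2t .$$
On the event $\|F\|\le2\sqrt N$ we have $|R_\nu|\le3\sqrt N$. We claim that w.h.p.
$$\|R\|^2\le\varepsilon^{9/5}NP/D.\tag{C1}$$

*Case $N\ge D^{1.1}$.* The eigenvalues of the kernel $k(x\cdot x'/D)$ on the cube are $\langle k(\bar x)\prod_{l\in S}x_l\rangle$, where $\bar x$ is the mean of the coordinates of $x$ and $S$ ranges over sets of coordinates. On $[-1,1]$,
$$\tfrac\pi2k(t)=-\big(\tfrac1{2D}+O(D^{-2})\big)t+\tfrac16t^3+\tfrac3{40}t^5+O(t^6).$$
The remainder contributes $O(D^{-3})$ to each eigenvalue. The polynomial contributes only for $|S|=1,3,5$, and it contributes $O(D^{-3})$ for $|S|=3,5$. For $S=\{l\}$ we have
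$$\langle\bar xx_l\rangle=1/D,\qquad\langle\bar x^3x_l\rangle=(3D-2)/D^3,\qquad\langle\bar x^5x_l\rangle=O(D^{-3}),$$
so the terms of order $D^{-2}$ cancel. All eigenvalues are therefore $O(D^{-3})$.

Rudelson's inequality [20] gives, for $n$ i.i.d. vectors of norm at most $b$ in a Hilbert space $\mathcal H$,
$$\mathbb E\Big\|\sum_jY_j\otimes Y_j\Big\|\le C\big(n\|\mathbb E\,Y\otimes Y\|+b^2\log(2\min(n,\dim\mathcal H))\big).$$
The matrix $K$ is the Gram matrix of the functions $y\mapsto\operatorname{sign}(x_i\cdot y)-\kappa_Dx_i\cdot y/\sqrt D$. These have norm at most 1 in $L^2$ of the sphere. Hence $\mathbb E\|K\|\le C(N/D^3+\log N)$.

A second application, given $F$ with $\|F\|\le2\sqrt N$, yields $\mathbb E\|R\|^2\le C(P\|K\|+N\log N)$. On that event, $D\|R\|^2/(NP)$ thus has expectation at most $C(D^{-2}+\eta^2\log N)$. This is at most $C\varepsilon^2\Lambda$, because $N\le\eta^{-22}$. Markov's inequality gives (C1).

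*Case $N<D^{1.1}$.* W.h.p. $t_*=\max_{i\ne j}|x_i\cdot x_j|/D\le D^{-0.45}$. Since $|k(t)|\le C(|t|^3+|t|/D)$, the off-diagonal row sums of $K$ are $o(1)$. So $K=(1-\frac2\pi)\mathrm{Id}+o(1)$ in norm.

We next show that $\mathbb E(a\cdot R_\nu)^4\le C$ for every unit vector $a$. Write $c_\nu=\sqrt D\,\zeta/|\zeta|$ with $\zeta$ standard Gaussian. Put $R'=\psi(F\zeta/\sqrt D)$, where $\psi(t)=\operatorname{sign}t-\kappa t$. Then
$$a\cdot(R_\nu-R')=\Big(\frac{\kappa|\zeta|}{\sqrt D}-\kappa_D\Big)\frac{a\cdot Fc_\nu}{\sqrt D}.$$
The two factors are independent, so the $L^4$ norm of this difference is at most $C\sqrt N/D=o(1)$.

The moment $\mathbb E R'_{i_1}R'_{i_2}R'_{i_3}R'_{i_4}$ is a smooth function, near zero, of the correlations between the distinct indices. By Gaussian integration by parts, its Taylor coefficients are multiples of products of Hermite coefficients. The Hermite expansion of $\psi$ starts in degree three. A Taylor coefficient therefore vanishes unless every unrepeated index occurs in at least three correlation factors. If there are $\ell$ unrepeated indices, the moment is $O(t_*^{3\ell/2})$. Since $Nt_*^3\le1$,
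$$\mathbb E(a\cdot R')^4\le C\sum_{\ell=0}^4(\|a\|_1t_*^{3/2})^\ell\le C .$$

We now use Tikhomirov's theorem [21] in the following form. Let $X\in\mathbb R^N$ be centered with covariance $K$. Suppose that $\mathbb E(a\cdot X)^4\le C(a^\top Ka)^2$ for all $a$, and that $X^\top K^{-1}X\le CN$. Then the sample covariance of $P\ge2N$ copies has norm $O(\|K\|)$ with probability at least $1-1/N$. This gives $\|R\|^2\le CP$, which implies (C1).

### 2. The cross term

Put
$$\Psi=\frac{\sqrt D}P\sum_\nu R_\nu c_\nu^\top,\qquad\theta=\frac\varepsilon{\sqrt{\alpha_0}}\ge\sqrt{\frac DP}.$$
For $b\in\mathbb R^D$, let $\omega_i=(1+|b\cdot x_i|)^{-3}$. Define three norms on $\mathbb R^N$:
$$\|y\|_N=\frac{|y|}{\sqrt N},\qquad\|y\|_{(b)}=\Big(\frac{\sum\omega_iy_i^4}{\sum\omega_i}\Big)^{1/4},\qquad n_b(y)=\inf_{y=y'+y''}\Big\{\frac{\|y'\|_{(b)}}\theta+\frac{\|y''\|_N}{\varepsilon^{7/4}}\Big\}.$$
Let $\mathcal N$ be an $\varepsilon^2$-net of the ball of radius $\varepsilon^{-2}$, containing $0$ and of size at most $(3\varepsilon^{-4})^D$. We claim that w.h.p.
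$$n_b(\Psi m)\le C\qquad\text{for all }b\in\mathcal N\text{ and }|m|\le1.\tag{C2}$$
Since $n_b$ is a norm, it suffices to take $m$ in a $\frac12$-net. This leaves at most $e^{5D\Lambda}$ pairs $(b,m)$.

Write $q_\nu=c_\nu\cdot m$. Given $F$, the vector $\Psi m=\frac{\sqrt D}P\sum_\nu q_\nu R_\nu$ is a sum of independent centered terms. Each of its coordinates has fourth moment at most $C\theta^4$. Hence $\mathbb E\,n_b(\Psi m)\le C$ for each pair.

The symmetrization lemma [22] concerns a family of sums of independent terms. If each sum has norm below $t/2$ with probability at least $\frac12$, then
$$\mathbb P(\text{largest norm}>t)\le4\,\mathbb P(\text{largest norm after inserting random signs}>t/4).$$
It therefore suffices to bound $n_b\big(\frac{\sqrt D}P\sum_\nu\tau_\nu q_\nu R_\nu\big)$ w.h.p. for all pairs, where the $\tau_\nu$ are independent uniform signs.

Condition on $F$ and the $c_\nu$. We may assume (C1), Lemma 4 for the $c_\nu$, and $\max_iP^{-1}\sum_\nu R_{i\nu}^4\le C$. The last event fails with probability at most $CN/P^2$, by a fourth-moment bound on each average. By (C1),
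$$\Big\|\frac{\sqrt D}PRa\Big\|_N\le\frac{\varepsilon^{9/10}|a|}{\sqrt P}\qquad(a\in\mathbb R^P).$$

Let $\bar q$ be $q$ with its entries clipped to $[-\Lambda,\Lambda]$. Lemma 4 gives $|q-\bar q|\le C\varepsilon\sqrt{\Lambda P}$. So the part $q-\bar q$ contributes at most $C\varepsilon^{3/20}\sqrt\Lambda=o(1)$ to $n_b$.

For the part $\bar q$, the fourth moment over the signs of coordinate $i$ is at most
$$3\Big(\frac D{P^2}\sum_\nu R_{i\nu}^2\bar q_\nu^2\Big)^2\le C\theta^4,$$
by Cauchy–Schwarz and Lemma 4. The $n_b$-norm of this part thus has mean at most $C$. It is a convex function of the signs, with Lipschitz constant at most $\ell=\varepsilon^{3/20}\Lambda/\sqrt D$. By Talagrand's inequality [23], such a function exceeds its mean by 1 with probability at most $Ce^{-1/(C\ell^2)}=o(e^{-5D\Lambda})$. This proves (C2).

Taking $b=0$, and using $\|\cdot\|_N\le\|\cdot\|_{(0)}$, we also get $\|\Psi\|\le C\theta\sqrt N$.

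### 3. Proof of Proposition 8

Let $\Sigma=P^{-1}\sum_\nu c_\nu c_\nu^\top$. Expanding the Hebb rule gives
$$A=\frac{F\Sigma F^\top}N+\frac{F\Psi^\top+\Psi F^\top}{\kappa_DN}+\frac D{\kappa_D^2N}\Big(\frac{RR^\top}P-\mathrm{Id}\Big).$$
Choose $b\in\mathcal N$ within $\varepsilon^2$ of $w/h$, and note that $|\mu(s)|\le2$. By Lemma 4, (C1) and (C2),
$$u(s)=Fa+y'+y'',\qquad|a|\le C\theta,\quad\|y'\|_{(b)}\le C\theta,\quad\|y''\|_N\le C\varepsilon^{7/4},$$
where $a=(\Sigma-\mathrm{Id})\mu(s)+\Psi^\top s/(\kappa_DN)$. We bound the three contributions to $\frac1N\sum_I|u_i|$, using (B2) with $M=0$.

- The term $Fa$ contributes at most $C\theta\Gamma\le C\theta(h+B/h)$.
- The term $y''$ contributes at most $C\varepsilon^{7/4}\sqrt\delta\le C\varepsilon^{7/4}h^{-1/2}(h+\delta)\le C\varepsilon^{9/8}(h+B/h)$.
- For $y'$, use $|t|\le p+t^4/p^3$ with $t=y_i'/\theta$ and $p=1+|b\cdot x_i|$. Its contribution is at most
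$$\theta\Big(\delta+\frac1N\sum_{i\in I}|b\cdot x_i|+C\big\langle(1+|b\cdot x|)^{-3}\big\rangle_N\Big).$$
Replacing $b$ by $w/h$ changes the bracket by at most $C\varepsilon^2$. By Lemma 6 and its proof, the result is at most $C\theta(h+B/h)$. ∎

## Appendix D: Retrieval of the rounded example

We prove the upper bound and the last assertion of Theorem 1. Let $M_0$ and $\sigma_0$ be large absolute constants, and put $\sigma=1/(M_0\varepsilon\sqrt L)$. The constants $C$ below do not depend on $M_0$. If $\sigma<\sigma_0$, then $\rho\le1\le M_0\sigma_0\rho_*$. So assume $\sigma\ge\sigma_0$.

### 1. Rounding

Round each entry of $\sigma c$ to the nearest integer. If the sum is even, add 1 to one coordinate in the support of $c$. Call the result $z$, and put $h=1/|z|$ and $w=hz$.

The mean squared rounding error of one entry tends to $\frac1{12}$ as $\sigma\to\infty$. For $\sigma_0$ large, w.h.p. $|z-\sigma c|^2\le L/11$. The sine of the angle between $z$ and $c$ is then at most $h\sqrt{L/11}$. Since also $|z_k|\le\sigma|c_k|+2$, we get w.h.p.
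$$\tfrac12M_0\varepsilon\le h\le2M_0\varepsilon,\qquad|w-\hat c|\le0.31\,h\sqrt L\le\tfrac1{10},\qquad|w^3|\le C/L .$$
For $t\le\pi/(2h)$ we have $t|w-\hat c|\le0.49\sqrt L$. By (A2) and Lemma 1(ii), condition (A1) holds on this whole range.

Let $s^0=\xi(w)$. The integer case of Lemma 3 and Lemma 7 give
$$\mu(s^0)=\lambda w+O(\varepsilon),\qquad\lambda\ge\tfrac12 .$$
Wherever $s^0$ differs from $\xi^{\rm test}$, we have $|\hat c\cdot x_i|\le|(w-\hat c)\cdot x_i|$. Applying (B3) to $\hat c$ at scale $h\sqrt L$ gives
$$d(s^0,\xi^{\rm test})\le Ch\sqrt L.\tag{D1}$$

### 2. The energy barrier

Let $s$ be any state reached by the dynamics from $s^0$. Let $I$ be the set where the two differ, and put $\bar s=(s+s^0)/2$. Then
$$0\le s^\top As-s^{0\top}As^0=-4\sum_{i\in I}s_i^0(A\bar s)_i .$$
We have $A\bar s=\lambda Fw+Fa+u(\bar s)$ with $|a|\le C\varepsilon+\Gamma$, and $s_i^0(Fw)_i=|w\cdot x_i|$. Proposition 8 therefore gives
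$$\tfrac12B\le(C\varepsilon+\Gamma)\Gamma+C\varepsilon(h+B/h).\tag{D2}$$

Every $z\cdot x_i$ is odd, so $|w\cdot x_i|\ge h$ and $\delta\le B/h$. Suppose that $\beta h^2\le B\le2\beta h^2$ for a small constant $\beta$. Then (B2) with $M=\log(1/\beta)$ gives $\Gamma\le C\beta h\log(1/\beta)$. Dividing (D2) by $h^2$, we find
$$\tfrac12\beta\le C\beta^2\log^2(1/\beta)+C/M_0 .$$
This is false if we first choose $\beta$ small and then $M_0$ large.

Initially $B=0$, and a single flip changes $B$ by at most $\sqrt L/N\le\eta^2/\sqrt D=o(h^2)$. So $B$ cannot jump over the forbidden interval. Throughout the run, $B<\beta h^2$, and hence $d(s,s^0)\le h$. Together with (D1) and $h\le2M_0\varepsilon$, this proves both claims. ∎

## Appendix E: Absence of closer fixed points

Fix a small absolute constant $\gamma$. The constants $C$ below do not depend on it. Choose $\alpha_0$ so that Proposition 8 reads
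$$\frac1N\sum_{i\in I}|u_i(s)|\le\gamma^2\varepsilon(h+B/h).\tag{E1}$$
Put $r=\gamma^4\rho_*$ and note that $\varepsilon=o(r)$. Suppose that $s$ is a fixed point with $d(s,\xi^{\rm test})\le\gamma r$. We derive a contradiction on the high-probability events above.

Let $g=\mu(\xi^{\rm test})-\chi(\hat c)$. Lemmas 1, 3 and 7 give $\mu(\xi^{\rm test})=\lambda_0\hat c+O(\varepsilon)$ with $\lambda_0\to\kappa$.

### 1. Locating the feature magnetizations

Let $I$ be the set where $s$ differs from $\xi^{\rm test}$, and define $B$ using $\hat c$. Then $\mu(s)=\lambda_0\hat c+a$ with $|a|\le C\varepsilon+2\Gamma$. For $i\in I$, the fixed-point condition implies
$$\lambda_0|\hat c\cdot x_i|\le|a\cdot x_i|+|u_i(s)|.$$
Sum over $I$ and use (E1) at scale $H=\varepsilon+\Gamma$. This gives $B/2\le CH^2+\gamma^2B$, so $B\le C_1H^2$ for an absolute constant $C_1\ge1$.

Now use (B2) at scale $4C_1H$, with $M$ a large absolute constant. It gives $\Gamma\le M\delta+H/2$, that is, $\Gamma\le2M\delta+\varepsilon$. Hence $|a|\le C(\gamma r+\varepsilon)$. For small $\gamma$ we conclude that
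$$|\mu(s)|\ge\tfrac12,\qquad|w-\hat c|\le r,\qquad\text{where }w=\mu(s)/|\mu(s)|.$$

### 2. Replacing the fixed point by a mixture

Put $h=\gamma\varepsilon$. For $t\le1/h$ we have $tr\le\gamma^3\min(t,\sqrt L)$. By (A2) and Lemma 1, $w$ is regular at scale $h$.

Let $I$ now be the set where $s$ differs from $\xi(w)$, and define $B$ using $w$. Since $As=|\mu(s)|Fw+u(s)$, every $i\in I$ satisfies $\frac12|w\cdot x_i|\le|u_i(s)|$. By (E1), $B/2\le\gamma(h^2+B)$, so $B\le h^2$. Then (B2) with $M=0$ gives $\Gamma\le Ch$. Therefore
$$\mu(s)=\mu(\xi(w))+O(\gamma\varepsilon).$$

### 3. The fixed-point equation

For $|v|\le1$, apply Lemma 5 to
$$f(x)=(v\cdot x)\big(\operatorname{sign}(w\cdot x)-\operatorname{sign}(\hat c\cdot x)\big).$$
By (B3) for $\hat c$ at scale $r$, we have $\langle1_{f\ne0}\rangle\le Cr\le C\gamma^4$. Taking the supremum over $v$ gives $\mu(\xi(w))-\chi(w)=g+O(\gamma\varepsilon)$. Thus
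$$|\mu(s)|\,w=\chi(w)+g+O(\gamma\varepsilon).\tag{E2}$$
By Lemma 3, for some scalar $\beta$,
$$\beta w=\lambda'w^3+e+g+O(\gamma\varepsilon),\qquad|e_k|\le C|w_k|^5.\tag{E3}$$

### 4. Drift and noise cannot cancel

The vector $w$ may have a few large coordinates, which we discard first. Let $V=\{k:|w_k-\hat c_k|^2>\gamma\varepsilon\}$. Then $|V|\le r^2/(\gamma\varepsilon)\le\sqrt L$. Let $\Pi$ be the projection on the coordinates outside $V$. By Lemma 1(i) and $r\le\min(1,\varepsilon\sqrt L)$,
$$|\Pi(w^3-\hat c^3)|\le C(\|\hat c\|_\infty^2+\gamma\varepsilon)\,r\le C\gamma\varepsilon .$$
In particular $|\Pi w^3|\le C\varepsilon$. Since $\|\Pi w\|_\infty=o(1)$, it follows that $|\Pi e|=o(\varepsilon)$.

By Lemmas 1 and 7, the restrictions of $\hat c$, $\hat c^3$ and $g$ to $V$ have norms $o(1)$, $o(1/L)$ and $o(\eta)$. So $|\Pi w|\ge\frac12$, and applying $\Pi$ to (E3) shows that $|\beta|\le C\varepsilon$. We can therefore replace $\beta\Pi w$ by $\beta\hat c$ at a cost $O(\gamma\varepsilon)$. This gives
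$$\beta\hat c=\lambda'\hat c^3+g+O(\gamma\varepsilon).\tag{E4}$$

Project (E4) on the orthogonal complement of $\operatorname{span}(\hat c,\hat c^3)$. Lemma 7 gives $\eta\le C\gamma\varepsilon$. For small $\gamma$ this forces $\varepsilon\le2/L$, and so $r\le2/\sqrt L$. Then $\|w\|_\infty\to0$, and Lemma 3 gives $\lambda'\ge\frac14$.

Returning to (E4) and using Lemma 1(i),
$$\frac1{2L}\le|\lambda'\hat c^3-\beta\hat c|\le|g|+C\gamma\varepsilon\le\frac{C\gamma}L .$$
This is false for small $\gamma$. Hence $\rho>\gamma^5\rho_*$ w.h.p., and Theorem 1 is proved. ∎

### 5. Specialization to Gaussian features

We prove Theorem 2. Rescale each row of $F$ to have norm $\sqrt D$. No example changes, and $x$ is now uniform on the sphere. By rotational invariance, the law of $\rho$ is the same for every $c\ne0$, so we may take $L=D$. The assumption $N\le D^3$ then gives $\varepsilon\le2\eta$.

Declare every unit vector regular at every scale $h\ge\varepsilon^{5/4}$. Three ingredients used the cube and must be replaced.

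- *Lemma 2.* The density of $w\cdot x$ is at most $Ce^{-y^2/4}$, and $\mathbb E[e^{|v\cdot x|}\mid w\cdot x=y]\le Ce^{|y|}$. The weighted density is thus bounded, and the lemma holds for all unit $w$.
- *Lemma 3.* It is replaced by the identity $\chi(w)=\kappa_Dw$.
- *The eigenvalue bound in Appendix C.1.* On the sphere, the kernel $k$ has nonnegative eigenvalues with sum at most 1. They vanish on harmonics of even degree by parity, and in degree one by the choice of $\kappa_D$. Every other degree has multiplicity at least $\binom D3$. All eigenvalues are again $O(D^{-3})$.

The rest of Appendices B and C uses only that the rows are independent, isotropic, subgaussian and of norm $\sqrt D$. Subsections E.1–E.3 therefore apply with $r=\gamma^4$, the regularity of $w$ now being automatic.

If a fixed point lay within distance $\gamma^5$ of $\xi^{\rm test}$, then (E2) would give $\beta w=g+O(\gamma\varepsilon)$ for some scalar $\beta$. Hence $|\beta|\le C\varepsilon$ and $\beta\hat c=g+O(\gamma\varepsilon)$. Projecting orthogonally to $\hat c$ and using Lemma 7, we get $\eta\le C\gamma\varepsilon\le2C\gamma\eta$. This is false for small $\gamma$. ∎
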